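\documentclass[a4paper,10pt]{article}
\usepackage[margin=30mm]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\section*{Exact Large Deviations of Non-Gaussian Fields with Trend, and Change-point Models}

{\small \textbf{Key words:} Random fields, Bahadur--Rao theorem, Donsker class, Pickands constant, Piterbarg constant, Change-point models.

\begin{center}\textbf{Abstract}\end{center}

Bai found the exact tail of the supremum of a Gaussian field with trend whose variance is maximal on a segment. We remove the Gaussian assumption. For sums of $n$ independent copies of a rough field we obtain exact asymptotics at levels of order $n$, where Gaussian approximation fails. The constants come from a local field which may have jumps, and Bai's theorem is a special case. The main step is a Bahadur--Rao theorem for suprema. It requires no regularity of the boundary and applies to every bounded Donsker class; the Donsker property cannot be relaxed to stochastic boundedness. As an application we compute $p$-values of change-point tests with non-normal data.}

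\section{Introduction}

A test for an epidemic change looks for a time window in which the mean of the observations is raised. The window is unknown, so the statistic is the maximum of a two-parameter field and its $p$-value is a boundary crossing probability; see \cite{LK,HS,Sieg}.

To be specific, let $n$ events occur at independent uniform times $U_i\in[0,1]$, with sizes $\zeta_i$. One tests
\[
\mathbf H_0:\ \text{the $\zeta_i$ are i.i.d.\ and independent of the times}
\]
against
\[
\mathbf H_1:\ \text{for some $s<t$, the mean of $\zeta_i$ is larger when $s<U_i\le t$.}
\]
The $p$-values of cumulative sum tests have the form
\begin{equation}\label{pv}
p(n)=\PP\Big\{\exists\, 0\le s<t\le 1:\ \sum_{i=1}^n\zeta_i\big(\II_{\{s<U_i\le t\}}-(t-s)\big)>n\,x(t-s)\Big\}.
\end{equation}
The boundaries $x(\rho)=d+c\rho$ and $x(\rho)=d+c\rho(1-\rho)$ give the statistics $Z_2$ and $Z_3$ of Bai \cite{Bai}, with the length of the window measured in time.

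Bai replaces partial sums by Brownian motion and applies the following theorem. Put
\[
\cE=\{(s,t):s_1\le s\le s_2,\ |s-t|\le T\},\qquad \cL=\{(s,s):s_1\le s\le s_2\}.
\]
Let $X$ be a continuous centered Gaussian field on $\cE$. Suppose that its standard deviation $\sigma$ attains its maximum $1$ exactly on $\cL$, that its correlation $r$ is less than $1$ at distinct points, and that near $\cL$
\begin{equation}\label{gauss}
1-\sigma(s,t)\sim b|s-t|^\beta,\qquad 1-r(s,t,s',t')\sim a(|s-s'|^\alpha+|t-t'|^\alpha),
\end{equation}
where $a,b>0$ and $\alpha,\beta\in(0,2]$. Then, as $u\to\infty$,
\begin{equation}\label{bai}
\PP\Big\{\sup_{\cE}\big(X(s,t)-c(s-t)\big)>u\Big\}\sim(s_2-s_1)\,\mathbf K(a,b,c)\,u^{\frac2\alpha+(\frac2\alpha-\frac2\beta)_+}\Psi(u),
\end{equation}
and a quadratic trend gives the same answer as $c=0$. Here $\Psi$ is the standard normal tail and
\[
\mathbf K(a,b,c)=\begin{cases}
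2a^{2/\alpha}\mathcal H_\alpha^2\,b^{-1/\beta}\Gamma(1+1/\beta)\,e^{\frac{c^2}{4b}\II_{\{\beta=2\}}},&\alpha<\beta,\\
a^{1/\alpha}\mathcal P_\alpha^{f(s-t)},\quad f(v)=\frac ba|v|^\alpha+\frac c{\sqrt a}v\II_{\{\alpha=2\}},&\alpha=\beta,\\
(2a)^{1/\alpha}\mathcal H_\alpha,&\alpha>\beta,
\end{cases}
\]
with the Pickands and Piterbarg constants of \cite{Bai}. (The extra factor $u^{2/\alpha}$ printed there in the third case is a misprint.)

For Gaussian fields, other geometries are treated in \cite{DHJ,Liu,KP,Nov}; see also the survey \cite{DHR}. However, the level in \eqref{pv} is of the order of $\sqrt n$ standard deviations, and there a Gaussian approximation in general misses even the exponential rate. The general results on non-Gaussian fields and vectors in \cite{CL06,NSY,KMB,rect} concern lower levels, at which the field is still approximately Gaussian. At levels of order $n$, exact asymptotics are known for a single sum \cite{BR,Pet} and for fields of special structure, such as increments of random walks \cite{HS,Sieg,KW}, smooth functions of finite-dimensional walks \cite{CL03} and Poisson scans \cite{Load,Chan}. We know of no such result for general rough fields.

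Theorem \ref{T2} below extends all three cases of \eqref{bai} to sums of i.i.d.\ fields at levels of order $n$. It follows from Theorem \ref{T1}, which makes no assumption on the set of most likely points or on local scaling, and allows infinite-dimensional index sets. Our summands are identically distributed, so designs with deterministic observation times are not covered.

Theorem \ref{T1} expresses the probability through the expected supremum of weighted likelihood ratios. This quantity is known as the Shtarkov integral \cite{Sht} and, for Gaussian fields, as the Wills functional \cite{Vit}. Likelihood ratio identities for maxima were developed by Siegmund and Yakir \cite{SY}. The new step is a local limit theorem for the supremum itself under a tilted measure. We show by subadditivity of entropy that the maximum is stable under deletion of one summand, and then use Stein's method; for its use in local limit theorems see \cite{BRR}. The bound on the Shtarkov integral follows an idea of \cite{GM}, and Theorem \ref{T2} uses the double sum method \cite{Pit}.

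Section \ref{s2} states the two theorems and Section \ref{s3} applies them. The proofs are in Section \ref{s4}, and three lemmas are in the Appendix.

\section{Main results}\label{s2}

Let $\xi(z)$, $z\in\cT$, be a real random field on a countable set, and let $\xi_1,\xi_2,\dots$ be independent copies. Put
\[
S_n(z)=\sum_{i=1}^n\xi_i(z),\qquad \psi_z(\theta)=\ln\EE e^{\theta\xi(z)},\qquad V=\sup_z|\xi(z)|.
\]
Fix $\Theta>0$. We assume one of the following two conditions.
\begin{itemize}
\item[(A1)] $V$ is bounded and $\{\xi(z):z\in\cT\}$ is a Donsker class, that is, $\xi$ satisfies the central limit theorem in $\ell^\infty(\cT)$.
\item[(A2)] There are $\Theta'>\Theta$, $\gamma\in(0,1)$ and $K$ such that $\EE e^{\Theta'V}<\infty$ and, for every $\delta\in(0,1)$, $\cT$ is a union of at most $\exp(K\delta^{-\gamma})$ sets $B$ with
$\EE\{e^{\Theta'V}\sup_{z,z'\in B}|\xi(z)-\xi(z')|\}\le\delta$.
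\end{itemize}
For boundaries $g_n:\cT\to\RR$ and tilts $\theta_n:\cT\to[0,\Theta]$ define the marginal tail, its Chernoff bound and the likelihood ratio by
\begin{gather*}
p_n(z)=\PP\{S_n(z)\ge g_n(z)\},\qquad w_n(z)=\EE e^{\theta_n(z)(S_n(z)-g_n(z))},\\
L_n(z)=e^{\theta_n(z)S_n(z)-n\psi_z(\theta_n(z))}.
\end{gather*}
Suppose that $w_n^*=\sup_zw_n(z)$ is finite. Call a sequence $z_n\in\cT$ \emph{dominant} if $\ln(w_n^*/w_n(z_n))=o(\sqrt n)$. On every dominant sequence we impose the usual assumptions of the one-dimensional theory.
\begin{itemize}
\item[(S1)] $\liminf\theta_n(z_n)>0$ and $g_n(z_n)=n\psi'_{z_n}(\theta_n(z_n))+o(\sqrt n)$.
\item[(S2)] \emph{Non-lattice case:} all weak limit points of the laws of $\xi(z_n)$ are non-lattice. \emph{Lattice case:} $\xi$ and $g_n$ are integer-valued, and all these limit points have maximal span $1$. The same case must hold for all dominant sequences.
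\end{itemize}
The natural choice of $\theta_n(z)$ is the minimizer of $w_n(z)$ over $[0,\Theta]$. Then (S1) holds if, on dominant sequences, the minimizer is smaller than $\Theta$ and stays away from $0$.

\begin{theorem}\label{T1}
Assume {\rm(A1)} or {\rm(A2)}, together with {\rm(S1)} and {\rm(S2)}. Then, as $n\to\infty$,
\begin{equation}\label{main}
\PP\{\exists z\in\cT:\ S_n(z)\ge g_n(z)\}\sim\EE\Big\{\sup_{z\in\cT}p_n(z)L_n(z)\Big\}.
\end{equation}
In the non-lattice case $\ge$ may be replaced by $>$.
\end{theorem}

\begin{remark}\label{R1}
The theorem becomes false if the Donsker property in {\rm(A1)} is weakened to $\sup_nn^{-1/2}\EE\sup_z|S_n(z)-\EE S_n(z)|<\infty$. An example is given in Section \ref{s4}.
\end{remark}

Next we evaluate \eqref{main} on the strip $\cE$. Fields indexed by $\cE$ are taken to be separable, with measurable suprema. For a field $\eta$ on $\RR^2$ and a continuous function $f$ put
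\[
\mathcal Q_\eta(\lambda)=\EE\sup_{[0,\lambda]^2}e^{\eta},\qquad
\mathcal P^f_\eta(\lambda,R)=\EE\sup_{0\le s\le\lambda,\ |s-t|\le R}e^{\eta(s,t)-f(s-t)},
\]
and
\[
\mathcal Q_\eta=\lim_{\lambda\to\infty}\frac{\mathcal Q_\eta(\lambda)}{\lambda^2},\qquad
\mathcal P^f_\eta=\lim_{R\to\infty}\lim_{\lambda\to\infty}\frac{\mathcal P^f_\eta(\lambda,R)}\lambda,\qquad
\mathcal H_\eta=\lim_{\lambda\to\infty}\frac{\mathcal P^0_\eta(\lambda,0)}\lambda.
\]
Let $\xi$ be a field on $\cE$, and fix $x\in\RR$ and $\alpha,\beta\in(0,2]$. The rate function $I(z)=\sup_{\theta\ge0}(\theta x-\psi_z(\theta))$ takes over the role of the variance.
\begin{itemize}
\item[(B1)] $I$ is continuous and attains its minimum $I_0>0$ exactly on $\cL$. For a continuous $b>0$, $I(s,t)-I_0\sim b(s)|s-t|^\beta$ uniformly as $|s-t|\to0$. The law of $\xi(z)$ is non-lattice for $z\in\cL$. The equation $\theta\psi_z'(\theta)-\psi_z(\theta)=I_0$ has a root $\theta(z)>0$ which is continuous on $\cE$.
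\end{itemize}
Put $\ell_z=\theta(z)\xi(z)-\psi_z(\theta(z))$ and $\|\ell\|=\sup_z|\ell_z|$, and define $L_n(z)$ with the tilt $\theta(z)$. Under $\PP_z$ the summands are i.i.d.\ with density $e^{\ell_z}$. Two further conditions replace those on the correlation.
\begin{itemize}
\item[(B2)] For some $\kappa>1$ and $K>0$ we have $\EE e^{\kappa\|\ell\|}<\infty$ and, for all $z,z'\in\cE$ and $\delta>0$,
\[
\EE\Big\{e^{\kappa\|\ell\|}\sup_{|z''-z|\le\delta}(\ell_{z''}-\ell_z)^2\Big\}\le K\delta^\alpha,\qquad
\EE e^{(\ell_z+\ell_{z'})/2}\le1-\frac{|z-z'|^\alpha}K.
\]
\item[(B3)] For each $s\in(s_1,s_2)$ there is an upper semicontinuous field $\eta_s$ on $\RR^2$ with the following property. If $z_n\to(s,s)$, $F$ is continuous, and $B$ is one of the squares or parallelograms above ($R=0$ included), then under $\PP_{z_n}$
\[
\sup_{\mathbf v\in B}\Big(\ln\frac{L_n(z_n+n^{-1/\alpha}\mathbf v)}{L_n(z_n)}-F(\mathbf v)\Big)\longrightarrow\sup_B(\eta_s-F)\quad\text{in law}.
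\]
\end{itemize}

\begin{theorem}\label{T2}
Assume {\rm(B1)--(B3)}. Let $h(v)=cv+c'v^2$ with $c,c'\in\RR$, and let $u_n=nx+O(1)$. Then, as $n\to\infty$,
\[
\PP\Big\{\sup_{\cE}\big(S_n(s,t)-\sqrt n\,h(s-t)\big)>u_n\Big\}\sim
n^{\frac1\alpha+(\frac1\alpha-\frac1\beta)_+}\int_{s_1}^{s_2}\mathbf C(s)\,\PP\{S_n(s,s)>u_n\}\,ds,
\]
where, with $f_s(v)=b(s)|v|^\beta+c\,\theta(s,s)v\II_{\{\beta=2\}}$,
\[
\mathbf C(s)=\begin{cases}
\mathcal Q_{\eta_s}\int_\RR e^{-f_s(v)}dv,&\text{if }\alpha<\beta,\\
\mathcal P^{f_s}_{\eta_s},&\text{if }\alpha=\beta,\\
\mathcal H_{\eta_s},&\text{if }\alpha>\beta.
\end{cases}
\]
The limits defining $\mathbf C(s)$ exist, and $\mathbf C$ is bounded away from $0$ and $\infty$.
\end{theorem}

\section{Applications}\label{s3}

We begin with transformed Gaussian fields. Let $X$ be as in \eqref{gauss}, and take $T$ so small that $\sigma>0$ and $1-r(z,z')\asymp|z-z'|^\alpha$ on $\cE$. Let $N$ be standard normal. Let $\varphi\in C^1(\RR)$ be nondecreasing and nonconstant, with $\varphi'$ bounded and $\EE\varphi(N)=0$. Write $\psi(\theta)=\ln\EE e^{\theta\varphi(N)}$.

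\begin{proposition}\label{P1}
Let $\xi=\sigma\varphi(X/\sigma)$, $\theta>0$ and $x=\psi'(\theta)$. Then Theorem \ref{T2} applies, with
\[
\mathbf C(s)=\mathbf K(a_*,b\theta x,c\theta),\qquad a_*=a\theta^2\,\EE\big\{\varphi'(N)^2e^{\theta\varphi(N)-\psi(\theta)}\big\}.
\]
\end{proposition}

Take $\varphi(y)=y$, $\theta=1$, $n=\lfloor u^2\rfloor$ and $u_n=u\sqrt n$. Then $S_n/\sqrt n$ has the law of $X$, and we recover both statements of \cite[Theorem 1]{Bai}. In this case the Borell--TIS inequality shows that a small $T$ is no restriction.

Now we return to \eqref{pv}, where the local field has jumps. Suppose that the law $F_\zeta$ of $\zeta_1$ is non-lattice and that $m(\theta)=\EE e^{\theta\zeta_1}$ is finite on $\RR$. Let $x\in C^2[0,1]$ be positive, and put
\[
\psi_\rho(\theta)=\ln\big(\rho\,m((1-\rho)\theta)+(1-\rho)\,m(-\rho\theta)\big),\qquad
I(\rho)=\sup_{\theta\ge0}\big(\theta x(\rho)-\psi_\rho(\theta)\big).
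\]

\begin{proposition}\label{P2}
Suppose that $I$ attains its minimum $I_0$ only at finitely many points $\rho_j\in(0,1)$, that the supremum defining $I(\rho_j)$ is attained at some $\theta_j$, and that $I''(\rho_j)>0$. Then under $\mathbf H_0$
\[
p(n)\sim n\,e^{-nI_0}\sum_j\frac{(1-\rho_j)H_j^2}{\theta_j\sqrt{\psi''_{\rho_j}(\theta_j)I''(\rho_j)}},\qquad
H_j=\exp\int_0^\infty\frac{e^{-v}-\EE\min(1,e^{\Pi_j(v)})}v\,dv.
\]
Here $\Pi_j$ is a compound Poisson process with jumps $\theta_jy$ at rate $\nu_j(dy)=e^{-\theta_j\rho_jy-\psi_{\rho_j}(\theta_j)}F_\zeta(dy)$, plus the linear drift for which $\EE e^{\Pi_j(v)}=1$. If $\zeta_1\ge0$, then
\[
H_j=\int(e^{\theta_jy}-1-\theta_jy)\,\nu_j(dy).
\]
\end{proposition}

\section{Proofs}\label{s4}

The letters $C$ and $c_0$ denote positive constants whose values may change.

\medskip\noindent\textbf{Proof of Theorem \ref{T1}.}
For $k=(z,\theta)\in\cT\times[0,\Theta]$ put $\ell_k=\theta\xi(z)-\psi_z(\theta)$, regarded as a function of $\xi$, and $L_n(k)=\exp\sum_{i\le n}\ell_k(\xi_i)$. Then $|\ell_k|\le\Theta V+C$. Under either assumption the closure $\cF$ of $\{\ell_k\}$ in $L^1(\PP)$ is compact. For $\ell\in\cF$ let $\PP_\ell$ be the law under which $\xi$ and its copies are independent with density $e^\ell$, and put $\varsigma(\ell)^2=\mathrm{Var}_\ell(\ell)$. Under $\PP_\ell$ the variable $\ell$ has exponential tails, uniformly on $\cF$. By dominated convergence, the $\PP_\ell$-expectations used below are continuous in $\ell$.

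Let $\mathcal A$ consist of the polynomials in finitely many functions $\ell\mapsto\EE_\ell\phi(\xi)$, with $\phi$ bounded and measurable. By the Stone--Weierstrass theorem $\mathcal A$ is dense in $C(\cF)$. For $A\in\mathcal A$ define $\widehat A_n$ by replacing each $\EE_\ell\phi(\xi)$ by $\bar\phi_n=n^{-1}\sum_{i\le n}\phi(\xi_i)$. It is bounded and symmetric in the sample, and $|\widehat A_n-\widehat A_{n-1}|\le C/n$. Lemma \ref{L1} gives
\[
\Lambda_n:=\ln\EE\sup_kL_n(k)=o(\sqrt n)
\]
and, for all $A\in\mathcal A$ and $\varepsilon>0$,
\begin{equation}\label{lln}
\EE\sup_kL_n(k)\II_{\{|\widehat A_n-A(\ell_k)|>\varepsilon\}}\le Ce^{-c_0n}.
\end{equation}

\noindent\textbf{Step 1: reduction.} Write $\ell_z$ for $\ell_{(z,\theta_n(z))}$ and put
\[
\cT_n=\{z:w_n(z)\ge w_n^*e^{-\Lambda_n}/n\},\qquad \iota_n=-n^{-1}\ln w_n^*.
\]
Every sequence $z_n\in\cT_n$ is dominant. By (S1), uniformly on $\cT_n$,
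\begin{equation}\label{flat}
\ln w_n(z)=-n\iota_n+o(\sqrt n),\qquad \EE_{\ell_z}\ell_z=\iota_n+o(n^{-1/2}).
\end{equation}
In particular $\iota_n$ is bounded. Let $\cF_0$ be the compact set of all limit points of sequences $\ell_{z_n}$, $z_n\in\cT_n$. By (S1) and (S2), in the non-lattice case each $\ell\in\cF_0$ is non-lattice. In the lattice case it has a maximal span $d(\ell)>0$, equal to the corresponding limit of $\theta_n(z_n)$. The function $d$ has a compact graph, hence is continuous. Define on $\cF_0$
\[
\chi(\ell)=\frac1{\varsigma(\ell)\sqrt{2\pi}}\qquad\text{or}\qquad
\chi(\ell)=\frac{d(\ell)}{(1-e^{-d(\ell)})\,\varsigma(\ell)\sqrt{2\pi}}
\]
in the two cases, and extend $\chi$ to a positive continuous function on $\cF$.

Let $\cT_n'\subset\cT_n$ be any nonempty finite sets. For $z\in\cT_n'$ put
\[
Y(z)=\theta_n(z)(S_n(z)-g_n(z))=\ln w_n(z)+\sum_{i\le n}\ell_z(\xi_i).
\]
Let $M=\max Y$, and let $\tau$ be the first maximizer in a fixed ordering. Put $W=\EE e^M$ and $dQ=W^{-1}e^Md\PP$. Note that $w_n\le W$ on $\cT_n'$. We shall prove
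\begin{equation}\label{goal}
\sqrt n\,\PP\{M\ge0\}\sim\EE\{\chi(\ell_\tau)e^M\}.
\end{equation}

This implies the theorem. Indeed, \eqref{goal} for one-point sets gives
\begin{equation}\label{one}
p_n(z)\sim n^{-1/2}\chi(\ell_z)w_n(z)\quad\text{uniformly on }\cT_n.
\end{equation}
Choose $A\in\mathcal A$ with $|A-\chi|\le\varepsilon$. By \eqref{lln}, both $\EE\{\chi(\ell_\tau)e^M\}$ and $\EE\max_z\chi(\ell_z)e^{Y(z)}$ are within $(2\varepsilon+o(1))W$ of $\EE\{\widehat A_ne^M\}$. They are therefore asymptotically equivalent, and \eqref{main} holds with $\cT_n'$ in place of $\cT$. Taking $\cT_n'$ large and using monotone convergence, we get it for $\cT_n$. By Markov's inequality and $p_n\le w_n$, the set $\cT\setminus\cT_n$ contributes at most $w_n^*/n$ to either side of \eqref{main}. By \eqref{one} both sides are at least $c_0w_n^*/\sqrt n$, so this is negligible.

\medskip\noindent\textbf{Step 2: deleting one summand.} Define $M',\tau',W',Q'$ in the same way from $Y'(z)=Y(z)-\ell_z(\xi_n)$. They involve only $\xi_1,\dots,\xi_{n-1}$. Put
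\[
D=M-Y(\tau')\ge0,\qquad D'=M'-Y'(\tau)\ge0,\qquad V_n=\sup_z|\xi_n(z)|.
\]
Then $D+D'=\ell_\tau(\xi_n)-\ell_{\tau'}(\xi_n)$ and $M-D=M'+\ell_{\tau'}(\xi_n)$. By Lemma \ref{L2},
\begin{equation}\label{stab}
W'/W\to1,\qquad \EE_Q\big\{D+D'+(1+V_n)(\min(D,1)+n^{-1})\big\}=o(n^{-1/2}).
\end{equation}
The measure $(W/W')e^{-D}dQ$ is a probability. Under it the first $n-1$ summands have law $Q'$ and, given these, $\xi_n$ has density $e^{\ell_{\tau'}}$.

Let $f$ be $1$-Lipschitz with $|f|\le1$, and let $A\in\mathcal A$. By \eqref{flat} and the exchangeability of $Q$,
\[
\EE_Q\{\widehat A_nMf(M)\}=n\,\EE_Q\{\widehat A_n(\ell_\tau(\xi_n)-\iota_n)f(M)\}+o(\sqrt n).
\]
Replace the integrand on the right by $e^{-D}\widehat A_{n-1}(\ell_{\tau'}(\xi_n)-\iota_n)f(M-D)$. The change is at most $C$ times the integrand in \eqref{stab}. Now integrate out $\xi_n$ and use \eqref{flat} again. With $\mathcal Df(y,\ell)=\mathrm{Cov}_\ell(\ell,f(y+\ell))$ we obtain
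\begin{equation}\label{stein}
\EE_Q\{\widehat A_nMf(M)\}=n\frac{W'}W\,\EE_{Q'}\{\widehat A_{n-1}\,\mathcal Df(M',\ell_{\tau'})\}+o(\sqrt n).
\end{equation}
For bounded $\phi$ put $\mathcal R_\phi f(y,\ell)=\EE_\ell\{\phi(\xi)f(y+\ell)\}$. The same argument, with $\phi(\xi_n)$ in place of $\ell_\tau(\xi_n)-\iota_n$, gives
\begin{equation}\label{swap}
\EE_Q\{\widehat A_n\bar\phi_nf(M)\}=\frac{W'}W\,\EE_{Q'}\{\widehat A_{n-1}\,\mathcal R_\phi f(M',\ell_{\tau'})\}+o(n^{-1/2}).
\end{equation}
Both errors are uniform in $f$. By \eqref{lln}, outside events of exponentially small probability we have $|\widehat A_n-A(\ell_\tau)|\le\varepsilon$ under $Q$ and $|\widehat A_{n-1}-A(\ell_{\tau'})|\le\varepsilon$ under $Q'$. We use this whenever we pass to the limit below.

\medskip\noindent\textbf{Step 3: a central limit theorem and a local bound.} Put $Z=M/\sqrt n$ and $Z'=M'/\sqrt n$. If $F,F',F''$ are bounded, then \eqref{stein} with $f(y)=F(y/\sqrt n)$ and Taylor's formula give
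\begin{equation}\label{clt}
\EE_Q\{\widehat A_nZF(Z)\}=\EE_{Q'}\{\widehat A_{n-1}\varsigma(\ell_{\tau'})^2F'(Z')\}+o(1).
\end{equation}
Take $A=1$ and $F$ odd and nondecreasing, with $F=0$ on $[0,R]$, $F=1$ on $[2R,\infty)$ and $F'\le2/R$. We find $\limsup_n\EE_Q\{|Z|\II_{\{|Z|>2R\}}\}\le C/R$. Thus $Z$ is asymptotically uniformly integrable.

It suffices to prove \eqref{goal} along a subsequence of any given subsequence. So assume that $(Z,\ell_\tau)$ converges in law under $Q$, and let $\nu$ be the limit law of $\ell_\tau$. The $Q$-law of the first $n-1$ summands dominates $(W'/W)Q'$, so its total variation distance from $Q'$ tends to $0$. Also $|M-M'|\le\Theta V_n+C$, which is tight under $Q$ by Lemma \ref{L2}. Hence $(Z',\ell_{\tau'})$ has the same limit under $Q'$. By \eqref{clt} and Stein's characterization of the normal law, the limit of $Z$ given $\ell$ is $\mathcal N(0,\varsigma(\ell)^2)$.

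Next take $A=1$ and $f(y)=\max(-1,\min(1,(y-y_0)/R))$ in \eqref{stein}. Since $f$ is nondecreasing, $\mathcal Df\ge0$. For large $n$, $\varsigma(\ell_z)$ is bounded away from $0$ on $\cT_n$. Hence, for a fixed large $R$, $\mathcal Df(y,\ell_z)\ge c_0$ when $|y-y_0|\le1$. The left side of \eqref{stein} is $O(\sqrt n)$, which proves the first bound in
\begin{equation}\label{conc}
\sup_{y_0}Q'\{|M'-y_0|\le1\}\le\frac C{\sqrt n},\qquad \sup_{y_0}Q\{|M-y_0|\le1\}\le\frac C{\sqrt n}.
\end{equation}
For the second, use \eqref{swap} with $A=\phi=1$ and a bump function $f$ centered at $y_0$. Then $\mathcal R_1f(y,\ell)\le Ce^{-c_0|y-y_0|}$, and the first bound applies.

\medskip\noindent\textbf{Step 4: the local limit theorem.} By \eqref{conc}, along a further subsequence the measures
\[
\sqrt n\,Q\{(M,\ell_\tau)\in\cdot\,\},\qquad \sqrt n\,Q'\{(M',\ell_{\tau'})\in\cdot\,\}
\]
converge vaguely to measures $\mu,\mu'$ carried by $\RR\times\cF_0$. The convergence extends to continuous integrands that decay exponentially in $|y|$. Disintegrate $\mu=\mu_\ell(dy)\varrho(d\ell)$ and $\mu'=\mu'_\ell(dy)\varrho(d\ell)$ with respect to a common finite measure $\varrho$.

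For Lipschitz $f$ of compact support, \eqref{swap} yields
\[
\int A(\ell)\,\EE_\ell\phi\;f(y)\,d\mu=\int A(\ell)\,\mathcal R_\phi f(y,\ell)\,d\mu',\qquad A\in\mathcal A.
\]
Let $f$ run through a countable determining family, and $\phi$ through the indicators of a countable algebra generating $\sigma(\xi)$. We conclude that, for $\varrho$-almost every $\ell$,
\[
\int f(y)\,\mu_\ell(dy)=\int f(y+v)\,\mu'_\ell(dy)
\]
for almost every $v$ with respect to the law of $\ell$. By continuity this holds for all $v$ in the support of that law. So $\mu_\ell$ is the translate of $\mu'_\ell$ by each such $v$, and it is invariant under the closed group generated by their differences.

In the non-lattice case, $\mu_\ell$ is therefore a multiple $m_\ell$ of Lebesgue measure. In the lattice case $M\in\theta_n(\tau)\mathbb Z$, so $\mu_\ell$ is carried by $d(\ell)\mathbb Z$. It gives the same mass to every point of this set, and we denote that mass by $m_\ell d(\ell)$.

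To find $m_\ell$, take $f(y)=\max(0,\min(1,y))$. Then $\mathcal Df$ decays exponentially in $|y|$. For a point $v_0$ in the support of $\ell$ we have, in both cases,
\[
\int\mathcal Df(y,\ell)\,\mu'_\ell(dy)=\mathrm{Cov}_\ell\Big(\ell,\int\big(f(y+\ell-v_0)-f(y)\big)\mu_\ell(dy)\Big)=m_\ell\,\varsigma(\ell)^2.
\]
Divide \eqref{stein} by $\sqrt n$. Since $|Mf(M)-M_+|\le1$, Step 3 gives
\[
\int A(\ell)\frac{\varsigma(\ell)}{\sqrt{2\pi}}\,\nu(d\ell)=\int A(\ell)\,m_\ell\,\varsigma(\ell)^2\varrho(d\ell),\qquad A\in\mathcal A.
\]
Thus $m_\ell\,\varrho(d\ell)=\nu(d\ell)/(\varsigma(\ell)\sqrt{2\pi})$, and
\[
\frac{\sqrt n\,\PP\{M\ge0\}}W=\sqrt n\,\EE_Q\{e^{-M}\II_{\{M\ge0\}}\}\longrightarrow\int e^{-y}\II_{\{y\ge0\}}d\mu=\int\chi\,d\nu.
\]
The jump of the integrand is harmless. In the non-lattice case $\mu$ does not charge $\{y=0\}$, which also settles the strict inequality. In the lattice case $M$ avoids a fixed interval $(-c_0,0)$. Since $\EE_Q\chi(\ell_\tau)\to\int\chi\,d\nu>0$, we obtain \eqref{goal}. \hfill$\Box$

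\medskip\noindent\textbf{Proof of Remark \ref{R1}.}
Let $\zeta,U$ be independent and uniform on $[0,1]$. Let $z=(m,B)$, where $m\ge1$ and $B$ is a union of at most $m$ rational intervals of total length at most $m^{-2}$. Put $\xi(z)=\zeta+m^{-1/2}\II_B(U)$. For fixed $m$ these sets have VC dimension at most $2m$. So the supremum of the normalized empirical process of the functions $m^{-1/2}\II_B$ has mean at most $C$. By the bounded differences inequality it exceeds $C+y$ with probability at most $e^{-2my^2}$. Summing over $m$ gives the bound stated in the remark.

Let $\psi$ be the cumulant generating function of $\zeta$, fix $\theta_n\equiv\theta>0$, and put $x=\psi'(\theta)$. Set $g_n(m,B)=nx$ if $m=n$, and $g_n(m,B)=3n$ otherwise. Then (S1) and (S2) hold, and $p_n(m,B)=0$ for $m\ne n$. For $m=n$ we have, uniformly in $B$, $n\psi_z(\theta)=n\psi(\theta)+o(1)$ and $p_n(z)\sim\PP\{\sum\zeta_i\ge nx\}$. Moreover, some such $B$ contains all of $U_1,\dots,U_n$. Hence the left side of \eqref{main} equals $\PP\{\sum\zeta_i\ge nx-\sqrt n\}$, while the right side is equivalent to $e^{\theta\sqrt n}\PP\{\sum\zeta_i\ge nx\}$. By \eqref{one} for the single variable $\zeta$, their ratio tends to $e^{-1/(2\psi''(\theta))}<1$. \hfill$\Box$

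\medskip\noindent\textbf{Proof of Theorem \ref{T2}.}
Passing to subsequences, assume that $y_n=u_n-nx\to y$. Put $x_z=\psi_z'(\theta(z))$ and $J(z)=\theta(z)(x-x_z)$. As a function of the level, the rate at $z$ is nondecreasing and convex, with value $I_0$ and slope $\theta(z)$ at $x_z$. By (B2) and compactness its second derivative is bounded near $x_z$, uniformly in $z$. Hence $0\le J\le I-I_0$, and $I-I_0=J+O(J^2)$ when $J$ is small. It follows that $J(s,t)\sim b(s)|s-t|^\beta$ near $\cL$, and $J(s,t)\ge c_0|s-t|^\beta$ on $\cE$.

The event in the theorem is that $\sum_{i\le n}\ell_z(\xi_i)>g_n(z)$ for some $z=(s,t)$, where
\[
g_n(z)=nI_0+nJ(z)+\theta(z)\big(\sqrt n\,h(s-t)+y_n\big).
\]
We apply Theorem \ref{T1} to the field $\ell_z$, with $\theta_n\equiv\Theta=1$. Condition (A2) follows from (B2). Here $w_n=e^{-g_n}$, and $w_n^*\asymp e^{-nI_0}$ because $\sqrt n|h(s-t)|\le C(n|s-t|^\beta)^{1/2}$. Dominant sequences therefore approach $\cL$ and satisfy $g_n=nI_0+o(\sqrt n)$. This gives (S1) and (S2).

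By Step 1 of the previous proof, the probability in question is equivalent to $n^{-1/2}e^{-nI_0}\mathcal W_n(\cE)$, where
\[
\mathcal W_n(B)=\EE\sup_{z\in B}\omega_n(z)L_n(z),\qquad \omega_n(s,t)=\frac{e^{nI_0-g_n(s,t)}}{\varsigma(\ell_{(s,s)})\sqrt{2\pi}}.
\]
Put $\Delta=n^{-1/\alpha}$, $\Delta'=n^{-1/\beta}$ and $\omega(s)=\lim_n\omega_n(s,s)$. Then
\begin{equation}\label{wt}
\omega_n(s,s-v\Delta')\le Ce^{-c_0|v|^\beta},\qquad \omega_n(s,s-v\Delta')\to\omega(s)e^{-f_s(v)},
\end{equation}
and the convergence is uniform in $s$ and in bounded $v$. By \eqref{one}, $\sqrt n\,e^{nI_0}\PP\{S_n(s,s)>u_n\}\to\omega(s)$ uniformly. So, with $N_n=\Delta^{-1}\max(1,\Delta'/\Delta)$, it remains to show that
\begin{equation}\label{target}
\mathcal W_n(\cE)/N_n\longrightarrow\int_{s_1}^{s_2}\omega(s)\mathbf C(s)\,ds.
\end{equation}

Cut $\cE$ into \emph{cells} by a square grid of mesh $\Delta$. Lemma \ref{L3} gives, for any cells $B,B'$,
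\begin{equation}\label{cell}
\EE\sup_BL_n\le C,\qquad \EE\min\Big(\sup_BL_n,\ \sup_{B'}L_n\Big)\le Ce^{-c_0(\mathrm{dist}(B,B')/\Delta)^\alpha}.
\end{equation}
Let $\cE_R=\cE\cap\{|s-t|\le R\Delta'\}$. Summing \eqref{wt} and \eqref{cell} over cells, we get $\mathcal W_n(\cE\setminus\cE_R)\le\varepsilon(R)N_n$, where $\varepsilon(R)\to0$ as $R\to\infty$.

Fix an integer $\lambda$ and group the cells of $\cE_R$ into \emph{blocks} $B_j$. A block is a $\lambda\times\lambda$ square of cells if $\alpha<\beta$, and consists of $\lambda$ consecutive columns otherwise. For nonnegative numbers, $0\le\sum a_j-\max a_j\le\sum_{i<j}\min(a_i,a_j)$. For large $n$, at most $C_RN_nl/\lambda$ cells lie within distance $l\Delta$ of another block, $l\ge1$. So \eqref{cell} yields
\begin{equation}\label{dbl}
0\le\sum_j\mathcal W_n(B_j)-\mathcal W_n(\cE_R)\le C_RN_n/\lambda.
\end{equation}
On a single block we change the measure to $\PP_{z_n}$. Here $z_n$ is the lower left corner of the block if $\alpha<\beta$, and its first point on $\cL$ otherwise. By Lemma \ref{L3}, the exponentials of the suprema in (B3) are uniformly integrable, so their means converge.

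\smallskip\noindent\textbf{Case 1:} $\alpha<\beta$. Fix $s\in(s_1,s_2)$ and $|v|<R$. Since $\Delta=o(\Delta')$, the block containing $(s,s-v\Delta')$ satisfies $\mathcal W_n(B_j)\to\omega(s)e^{-f_s(v)}\mathcal Q_{\eta_s}(\lambda)$. By dominated convergence,
\[
N_n^{-1}\sum_j\mathcal W_n(B_j)\to\int_{s_1}^{s_2}\omega(s)\frac{\mathcal Q_{\eta_s}(\lambda)}{\lambda^2}\int_{-R}^Re^{-f_s(v)}dv\,ds.
\]

\noindent\textbf{Case 2:} $\alpha=\beta$. The block containing $(s,s)$ satisfies $\mathcal W_n(B_j)\to\omega(s)\mathcal P^{f_s}_{\eta_s}(\lambda,R)$. So the normalized sum tends to $\lambda^{-1}\int\omega(s)\mathcal P^{f_s}_{\eta_s}(\lambda,R)\,ds$.

\smallskip\noindent\textbf{Case 3:} $\alpha>\beta$. Now $\Delta'=o(\Delta)$, and $f_s\ge0=f_s(0)$ since $\beta<2$. For the block containing $(s,s)$, all limit points of $\mathcal W_n(B_j)/\omega(s)$ lie between $\mathcal P^0_{\eta_s}(\lambda,0)$ and $\mathcal P^0_{\eta_s}(\lambda,\varepsilon)$, for every $\varepsilon>0$. By upper semicontinuity the latter decreases to the former as $\varepsilon\downarrow0$. So the normalized sum tends to $\lambda^{-1}\int\omega(s)\mathcal P^0_{\eta_s}(\lambda,0)\,ds$.

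\smallskip
The block limits do not depend on the sequence $z_n\to(s,s)$. Splitting a block into smaller ones therefore shows that $\mathcal P^f_{\eta_s}(\cdot,R)$ is subadditive and that $\mathcal Q_{\eta_s}(l\lambda)\le l^2\mathcal Q_{\eta_s}(\lambda)$ for integers $l$. Together with monotonicity in $\lambda$ and $R$, this proves that the constants exist. They are bounded by \eqref{wt} and \eqref{cell}. For a lower bound keep only points at spacing $l\Delta$, taken on $\cL$ in Cases 2 and 3. Each has $\EE L_n=1$. For a fixed large $l$, \eqref{cell} shows that their expected maximum is at least half their number.

Finally let $n\to\infty$, $\lambda\to\infty$ and $R\to\infty$ in this order. By \eqref{dbl} and dominated convergence we obtain \eqref{target}. \hfill$\Box$

\medskip\noindent\textbf{Proof of Proposition \ref{P1}.}
Write $\overline X=X/\sigma$. Here $I(z)$ is the Legendre transform of $\psi$ at $x/\sigma(z)$. It is finite and continuous near $\cL$, and $I-I_0\sim b\theta x|s-t|^\beta$. Moreover
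\[
\theta(z)=\theta/\sigma(z),\qquad \ell_z=\theta\varphi(\overline X(z))-\psi(\theta),\qquad J(z)=\theta x(1/\sigma(z)-1),
\]
and $\varphi(N)$ is non-lattice. This gives (B1). If $\varphi$ is bounded above, $I$ may be infinite away from $\cL$. That does not affect the preceding proof, which uses $I$ only to estimate $J$.

By Dudley's bound and the Borell--TIS inequality, $\sup|\overline X|$ has all exponential moments, and every $L^m$-norm of the oscillation of $\overline X$ on a ball of radius $\delta$ is $O(\delta^{\alpha/2})$. The Cauchy--Schwarz inequality gives the first part of (B2). Let $a_j$ be the normalized Hermite coefficients of $e^{(\theta\varphi-\psi(\theta))/2}$. By monotonicity $a_1>0$, and
\[
1-\EE e^{(\ell_z+\ell_{z'})/2}=\sum_ja_j^2(1-r(z,z')^j)\ge a_1^2(1-r(z,z')).
\]
This gives the second part.

Let $z_n\to(s,s)$ and $\delta_n(\mathbf v)=\ell_{z_n+\Delta\mathbf v}-\ell_{z_n}$. Under $\PP_{z_n}$ the residual $\overline X-r(\cdot,z_n)\overline X(z_n)$ keeps its law and stays independent of $\overline X(z_n)$. By \eqref{gauss}, the covariance of $\sqrt n\,\delta_n$ therefore converges to that of $\sqrt{2a_*}(B^{(1)}(v_1)+B^{(2)}(v_2))$. Here the $B^{(i)}$ are independent fractional Brownian motions with variance $|v|^\alpha$. Since $\EE_{z_n}e^{\delta_n}=1$, we have, locally uniformly,
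\[
n\EE_{z_n}\delta_n=-\tfrac n2\EE_{z_n}\delta_n^2+o(1)\to-a_*(|v_1|^\alpha+|v_2|^\alpha).
\]
Every $L^m$-norm of $\sqrt n(\delta_n(\mathbf v)-\delta_n(\mathbf v'))$ is $O(|\mathbf v-\mathbf v'|^{\alpha/2})$. Lyapunov's theorem, the Marcinkiewicz--Zygmund inequality and Kolmogorov's criterion now give weak convergence, in the locally uniform topology, of the sum of $n$ copies of $\delta_n$. So (B3) holds with
\[
\eta_s(\mathbf v)=\sum_{i=1}^2\big(\sqrt{2a_*}B^{(i)}(v_i)-a_*|v_i|^\alpha\big).
\]
Independence and self-similarity give $\mathcal Q_{\eta_s}=a_*^{2/\alpha}\mathcal H_\alpha^2$, $\mathcal H_{\eta_s}=(2a_*)^{1/\alpha}\mathcal H_\alpha$ and the stated Piterbarg constant. In \cite{Bai} the latter is defined with $R=\lambda$. The limit is the same, because the region $|s-t|>R$ contributes at most $\lambda\varepsilon(R)$. \hfill$\Box$

\medskip\noindent\textbf{Proof of Proposition \ref{P2}.}
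Put $\rho=t-s$ and $\xi(s,t)=\zeta(\II_{(s,t]}(U)-\rho)-x(\rho)$, where $(s,t]$ is read as an arc of $\RR/\mathbb Z$. This field satisfies (A2) for every $\Theta$. Fix a small $T>0$. On the set where $|\rho-\rho_j|\ge T$ for all $j$, compactness provides bounded tilts with $w_n\le e^{-n(I_0+c_0)}$. By Markov's inequality and Lemma \ref{L1}, this set is negligible. What remains near $\rho_j$ lies between the two parallelograms $\{0\le s\le1-\rho_j\mp T,\ |\rho-\rho_j|\le T\}$.

After shifting $t$ by $\rho_j$, we apply Theorem \ref{T2} with level $0$, $h=0$, $\alpha=1$, $\beta=2$ and $b=I''(\rho_j)/2$. The implicit function theorem gives (B1), with a smooth $\theta(\rho)$ such that $\theta(\rho_j)=\theta_j$, and
\[
\ell_{(s,t)}=\theta(\rho)\zeta\big(\II_{(s,t]}(U)-\rho\big)-\psi_\rho(\theta(\rho)).
\]
On a ball of radius $\delta$ its oscillation is at most $C(1+|\zeta|)(\delta+\II_E)$, where $E$ is the event that $U$ is within $\delta$ of $s$ or $t$. On the symmetric difference of two arcs, which has length at least $c_0|z-z'|$, the difference $\ell_z-\ell_{z'}$ is affine in $\zeta$ with slope bounded away from $0$. These two facts give (B2).

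Under $\PP_{z_n}$, magnify time by $n$ around each endpoint of the arc. On bounded windows the two marked point processes converge in total variation to independent Poisson processes. Their intensity is $\nu_j(dy)dv$ outside the arc and $\nu_j'(dy)dv$ inside, where $\nu_j'(dy)=e^{\theta_jy}\nu_j(dy)$. Up to a uniformly negligible error, the log likelihood ratio in (B3) is $\theta_j$ times the net sum of the marks that enter the arc, plus a term due to the smooth dependence on $\rho$. By the law of large numbers this term converges locally uniformly to a multiple of $v_2-v_1$. Differentiating $\EE e^{\ell_{(s,t)}}=1$ in $t$ shows that the coefficient is $\nu_j(\RR)-\nu_j'(\RR)$.

Hence (B3) holds. On $[0,\infty)^2$ the limit is the upper semicontinuous version of $\Pi_j'(v_1)+\Pi_j(v_2)$, with independent terms. Here $\Pi_j$ is the log likelihood ratio process of intensity $\nu_j'$ against $\nu_j$, under $\nu_j$, and $\Pi_j'$ is defined with the roles reversed. In particular $\EE\min(1,e^{\Pi(v)})$ is the same for $\Pi=\Pi_j$ and $\Pi=\Pi_j'$.

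For either process and an independent exponential time $e_\varepsilon$ of rate $\varepsilon$, the Wiener--Hopf factorization \cite[Chapter VI]{Ber} gives
\[
\EE\sup_{v\le e_\varepsilon}e^{\Pi(v)}=\exp\int_0^\infty\frac{e^{-\varepsilon v}}v\big(1-\EE\min(1,e^{\Pi(v)})\big)dv.
\]
Multiply by $\varepsilon=\exp\int_0^\infty v^{-1}(e^{-v}-e^{-\varepsilon v})dv$ and let $\varepsilon\to0$. Then $\lim_\lambda\lambda^{-1}\EE\sup_{[0,\lambda]}e^\Pi$, which exists by subadditivity, equals $H_j$. Thus $\mathcal Q_{\eta_s}=H_j^2$ and $\mathbf C(s)=H_j^2\sqrt{2\pi/I''(\rho_j)}$. By \eqref{one} the marginal tail is equivalent to $e^{-nI_0}\theta_j^{-1}(2\pi n\psi''_{\rho_j}(\theta_j))^{-1/2}$.

The contributions of different $j$ add up. Indeed, Theorem \ref{T1} applies to the union of the parallelograms, and the cross terms are exponentially small as in \eqref{cell}. Letting $T\to0$ proves the formula.

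If $\zeta_1\ge0$, then $\Pi_j'$ has no positive jumps. Its supremum up to $e_\varepsilon$ is then exponential, with parameter the root $\Phi>1$ of $\ln\EE e^{\Phi\Pi_j'(1)}=\varepsilon$. Hence $H_j=\lim_{\varepsilon\to0}\varepsilon\Phi/(\Phi-1)=\EE\{\Pi_j'(1)e^{\Pi_j'(1)}\}$, which is the stated integral. \hfill$\Box$

\section{Appendix}

We use Bousquet's inequality \cite[Theorem 12.5]{BLM}. If $Z=\sup_f\sum_{i\le n}f(\xi_i)$ over a countable class of centered functions with $|f|\le1$ and variances at most $\delta^2$, then
\begin{equation}\label{bous}
\ln\EE e^{yZ}\le y\EE Z+(e^y-1-y)(2\EE Z+n\delta^2),\qquad y\ge0.
\end{equation}
Lemmas \ref{L1} and \ref{L2} use the notation of the proof of Theorem \ref{T1}.

\begin{lemma}\label{L1}
Under {\rm(A1)}, $\Lambda_n=o(\sqrt n)$. Under {\rm(A2)}, $\Lambda_n=O(n^{\gamma/(1+\gamma)})$. In both cases \eqref{lln} holds.
\end{lemma}
\noindent\textbf{Proof of Lemma \ref{L1}.}
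We split $\cT\times[0,\Theta]$ into $N(\delta)$ sets $B$, on each of which the densities $e^{\ell_k}$ have $L^1$-diameter at most $C\delta$. Fix $k_B\in B$, write $\EE_B$ for the expectation under $\PP_{\ell_{k_B}}$, and put $R_B=\sup_{k\in B}L_n(k)/L_n(k_B)$. Then
\[
\Lambda_n\le\ln N(\delta)+\max_B\ln\EE_BR_B.
\]

Under (A1) the class $\{\ell_k\}$ is bounded and Donsker. Take sets of $L^2(\PP)$-diameter at most $\delta$. Sudakov's theorem \cite[Corollary 3.19]{LT} allows $\ln N(\delta)=o(\delta^{-2})$. Let $\epsilon_i$ be independent random signs and
\[
\Omega_n(\delta)=\EE\sup_{\|\ell_k-\ell_{k'}\|_2\le\delta}\Big|\sum_{i\le n}\epsilon_i(\ell_k-\ell_{k'})(\xi_i)\Big|.
\]
The Donsker property gives $\Omega_n(\delta)\le C\sqrt n$, and $\Omega_n(\delta_n)=o(\sqrt n)$ if $\delta_n\to0$ \cite[Section 2.3]{VW}. Since $e^{\ell_{k_B}}\le C$, the law of $\xi$ is a mixture in which the tilted law has weight $1/C$. Discard the other component and average over the mixing variables. Two applications of Jensen's inequality show that tilting increases $\Omega_n$ by a factor of at most $C$. Also $\EE_B(\ell_k-\ell_{k_B})\le0$. Symmetrization and \eqref{bous} now give, with $q=2$,
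\[
\ln\EE_BR_B^q\le C(\Omega_n(\delta)+n\delta^2).
\]
With $\delta=\varepsilon n^{-1/4}$ we get $\limsup\Lambda_n/\sqrt n\le C\varepsilon^2$ for every $\varepsilon>0$.

Under (A2) take products of the given sets with $\theta$-intervals of length $\delta$. Then $\ln N(\delta)\le C\delta^{-\gamma}$. Choose $q>1$ with $(2q-1)\Theta<\Theta'$. Since $e^y\le1+ye^y$,
\[
\EE_B\sup_{k\in B}e^{q(\ell_k-\ell_{k_B})}\le1+C\,\EE\Big\{e^{(2q-1)\Theta V}\sup_{k\in B}|\ell_k-\ell_{k_B}|\Big\}\le1+C\delta.
\]
By independence $\ln\EE_BR_B^q\le Cn\delta$. Now take $\delta=n^{-1/(1+\gamma)}$.

It suffices to prove \eqref{lln} for $A(\ell)=\EE_\ell\phi$ with $|\phi|\le1$. For a small fixed $\delta$, the inequalities of H\"older and Hoeffding bound the contribution of $B$ by
\[
\EE_B\big\{R_B\II_{\{|\bar\phi_n-\EE_B\phi|>\varepsilon/2\}}\big\}\le e^{Cn\delta+o(n)}\big(2e^{-n\varepsilon^2/8}\big)^{1-1/q}.
\]
This is exponentially small when $\delta$ is small enough. \hfill$\Box$

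\begin{lemma}\label{L2}
We have $\EE_Qe^{-D}=W'/W$ and
\begin{equation}\label{han}
\EE_Q\{D'+1-e^{-D}\}\le\Lambda_n/n.
\end{equation}
Moreover $\EE_Qe^{c_0V_n}\le C$, and \eqref{stab} holds.
\end{lemma}
\noindent\textbf{Proof of Lemma \ref{L2}.}
Let $\EE^{(n)}$ denote integration over $\xi_n$ under $\PP$, and put $G=\ln\EE^{(n)}e^M-M'$. Since $\EE^{(n)}e^{Y(\tau')}=e^{M'}$, we have $G\ge0$ and
\[
\EE_Qe^{-G}=W'/W=\EE_Qe^{-D}.
\]
Apply the subadditivity of entropy \cite[Theorem 4.10]{BLM} to $e^M$. Since $M$ is symmetric in the sample, it reads
\[
\EE_Q\{M-\ln W\}\le n\,\EE_Q\{M-\ln\EE^{(n)}e^M\}=n\,\EE_Q\{\ell_\tau(\xi_n)-D'-G\}.
\]
By exchangeability the left side equals $n\EE_Q\ell_\tau(\xi_n)-\EE_Q\ln(W/w_n(\tau))$. Jensen's inequality then gives
\[
n\,\EE_Q\{D'+G\}\le\ln\EE_Q\frac W{w_n(\tau)}=\ln\EE L_n(\tau)\le\Lambda_n.
\]
As $1-e^{-G}\le G$, this proves \eqref{han}. In particular $W'/W\to1$.

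Under $Q$, the conditional density of $\xi_n$ given the other summands is $e^{M-M'-G}\le Ce^{\Theta V_n}$. Hence $\EE_Qe^{c_0V_n}\le C$. Since $D\le D+D'\le C(1+V_n)$, we have
\[
D\le C(1+V_n)\min(D,1),\qquad \min(D,1)\le2(1-e^{-D}).
\]
Under (A1) the expectation in \eqref{stab} is therefore $O((\Lambda_n+1)/n)$. Under (A2) we split according to whether $V_n$ exceeds a large multiple of $\ln n$, and get $O((\Lambda_n\ln n+1)/n)$. By Lemma \ref{L1} both bounds are $o(n^{-1/2})$. \hfill$\Box$

\begin{lemma}\label{L3}
Assume {\rm(B2)} and let $\Delta=n^{-1/\alpha}$. There is $q>1$ such that, for every $R\ge1$,
\[
\sup_{n,z}\ \EE_z\sup_{|z'-z|\le R\Delta}\big(L_n(z')/L_n(z)\big)^q<\infty.
\]
Moreover \eqref{cell} holds.
\end{lemma}
\noindent\textbf{Proof of Lemma \ref{L3}.}
Let $F$ and $F^+$ be the suprema of $|\ell_{z'}-\ell_z|$ and $\ell_{z'}-\ell_z$ over the ball. Choose $1<q<q'$ with $2q'-1\le\kappa$. The logarithm of the ratio is at most $Z_1+Z_2$, where
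\[
Z_1=\sum_{i\le n}(F^+\II_{\{F>1\}})(\xi_i),\qquad Z_2=\sup_{z'}\sum_{i\le n}\big((\ell_{z'}-\ell_z)\II_{\{F\le1\}}\big)(\xi_i).
\]
By (B2), $\EE_ze^{q'Z_1}\le(1+\EE\{F^2e^{\kappa\|\ell\|}\})^n\le C$.

Since $\EE_z(\ell_{z'}-\ell_z)\le0$, the sums in $Z_2$ have means at most $n\EE_zF^2\le C$. Their variances obey the same bound. By (B2) their class of functions is covered by $C\varepsilon^{-4/\alpha}$ brackets of $L^2(\PP_z)$-size $\varepsilon n^{-1/2}$, for $0<\varepsilon\le1$. The bracketing inequality \cite[Theorem 2.14.2]{VW} bounds the expected supremum of the centered sums by
\[
C\sqrt n\int_0^{\|F\|_2}\sqrt{1+\ln N_{[\,]}(\delta)}\,d\delta\le C.
\]
By \eqref{bous}, each exponential moment of $Z_2$ is bounded. H\"older's inequality proves the first claim, and with it the first bound in \eqref{cell}.

For the second bound choose $z\in B$ and $z'\in B'$. By H\"older's inequality and (B2),
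\begin{align*}
\EE\Big\{\sup_BL_n\;\II_{\{L_n(z)\le L_n(z')\}}\Big\}&\le C\,\PP_z\{L_n(z)\le L_n(z')\}^{1-1/q}\\
&\le C\Big(\EE\sqrt{L_n(z)L_n(z')}\Big)^{1-1/q}\le Ce^{-c_0n|z-z'|^\alpha}.
\end{align*}
Add the same estimate with $B$ and $B'$ interchanged. \hfill$\Box$

{\small
\begin{thebibliography}{99}
\bibitem{BR} R.~R. Bahadur, R. Ranga Rao, On deviations of the sample mean, Ann. Math. Statist. 31 (1960).
\bibitem{Bai} L. Bai, Estimation of change-point models, arXiv:1805.00239.
\bibitem{BRR} A.~D. Barbour, A. R\"ollin, N. Ross, Error bounds in local limit theorems using Stein's method, Bernoulli 25 (2019).
\bibitem{Ber} J. Bertoin, L\'evy Processes, Cambridge University Press, 1996.
\bibitem{BLM} S. Boucheron, G. Lugosi, P. Massart, Concentration Inequalities, Oxford University Press, 2013.
\bibitem{Chan} H.~P. Chan, Maxima of moving sums in a Poisson random field, arXiv:0708.2764.
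\bibitem{CL03} H.~P. Chan, T.~L. Lai, Saddlepoint approximations and nonlinear boundary crossing probabilities of Markov random walks, Ann. Appl. Probab. 13 (2003).
\bibitem{CL06} H.~P. Chan, T.~L. Lai, Maxima of asymptotically Gaussian random fields and moderate deviation approximations to boundary crossing probabilities of sums of random variables with multidimensional indices, Ann. Probab. 34 (2006).
\bibitem{DHJ} K. D\c{e}bicki, E. Hashorva, L. Ji, Extremes of a class of nonhomogeneous Gaussian random fields, Ann. Probab. 44 (2016).
\bibitem{DHR} K. D\c{e}bicki, E. Hashorva, T. Rolski, Exact asymptotics for Gaussian extremes: scalar methods and vector extensions, arXiv:2612.45775.
\bibitem{GM} P. Gr\"unwald, N. Mehta, A tight excess risk bound via a unified PAC-Bayesian--Rademacher--Shtarkov--MDL complexity, Algorithmic Learning Theory, 2019.
\bibitem{rect} High-dimensional moderate deviations and Gaussian bootstrap over rectangles, preprint, arXiv:2612.11551.
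\bibitem{HS} M. Hogan, D. Siegmund, Large deviations for the maxima of some random fields, Adv. Appl. Math. 7 (1986).
\bibitem{KW} Z. Kabluchko, Y. Wang, Limiting distribution for the maximal standardized increment of a random walk, arXiv:1211.3301.
\bibitem{KP} S.~G. Kobelkov, V.~I. Piterbarg, On maximum of Gaussian random field having unique maximum point of its variance, arXiv:1904.05563.
\bibitem{KMB} A.~K. Kuchibhotla, S. Mukherjee, D. Banerjee, High-dimensional CLT: improvements, non-uniform extensions and large deviations, arXiv:1806.06153.
\bibitem{LT} M. Ledoux, M. Talagrand, Probability in Banach Spaces, Springer, 1991.
\bibitem{LK} B. Levin, J. Kline, The cusum test of homogeneity with an application in spontaneous abortion epidemiology, Statistics in Medicine 4 (1985).
\bibitem{Liu} P. Liu, Extremes of Gaussian random fields with maximum variance attained over smooth curves, arXiv:1612.07780.
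\bibitem{Load} C. Loader, Large-deviation approximations to the distribution of scan statistics, Adv. Appl. Probab. 23 (1991).
\bibitem{NSY} Y. Nardi, D. Siegmund, B. Yakir, The distribution of maxima of approximately Gaussian random fields, Ann. Statist. 36 (2008).
\bibitem{Nov} S. Novikov, Extremes of Gaussian fields with a product term in the variance, arXiv:2605.22760.
\bibitem{Pet} V.~V. Petrov, On the probabilities of large deviations for sums of independent random variables, Theory Probab. Appl. 10 (1965).
\bibitem{Pit} V.~I. Piterbarg, Asymptotic Methods in the Theory of Gaussian Processes and Fields, AMS, 1996.
\bibitem{Sht} Yu.~M. Shtarkov, Universal sequential coding of single messages, Probl. Inf. Transm. 23 (1987).
\bibitem{Sieg} D. Siegmund, Approximate tail probabilities for the maxima of some random fields, Ann. Probab. 16 (1988).
\bibitem{SY} D. Siegmund, B. Yakir, Tail probabilities for the null distribution of scanning statistics, Bernoulli 6 (2000).
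\bibitem{VW} A.~W. van der Vaart, J.~A. Wellner, Weak Convergence and Empirical Processes, Springer, 1996.
\bibitem{Vit} R.~A. Vitale, The Wills functional and Gaussian processes, Ann. Probab. 24 (1996).
\end{thebibliography}}

\end{document}
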